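# Which Noisy Gradient Descents Generalize as SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative SGD replaces the mini-batch of SGD by a random vector of sample weights. It has been argued that the law of these weights matters little once their covariance is right. We determine all light-tailed weight laws that select the same minima as SGD on every regular landscape, in the long run and at small learning rates. Up to one normalizing constant, the weights must be nonnegative integers, and the possible laws correspond exactly to the monomial maps between complex spheres. The class contains Poisson weights, mini-batches ended by any bounded stopping rule, and schemes that no stopping rule produces. It contains no Gaussian law. Among weights with the covariance of SGD, the selected minima determine the entire law. We also find the exact worst-case distortion between any two weight laws. Relative to SGD, it is infinite for Gaussian weights. For Bernoulli weights it tends to $1+\beta$ when the batch size is $(\beta+o(1))\log n$.

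## 1. Introduction

The noise of stochastic gradient descent (SGD) influences which minimum the algorithm finds, and hence its test error. Wu et al. (2020) factor this noise into the matrix of per-sample gradients and a *sampling noise* that does not depend on the parameter. Varying the second factor gives their multiplicative SGD (MSGD). From a least squares bound and from experiments, they conclude that Gaussian, Bernoulli and sparse Gaussian sampling noises all generalize as SGD does.

In this factorization the sampling noise is defined without reference to any loss. One can therefore fix it, let the loss vary, and ask:

*Which sampling noises select the same minima as SGD on every landscape?*

We answer this question for independent iterations and weights with finite exponential moments. Three lines of earlier work are relevant.

**Noise covariance.** Diffusion models retain only the covariance of the noise. They have been used to study escape from sharp minima (Zhu et al., 2019) and to compare resampling with reweighting (An et al., 2021). Shirokoff & Zaleski (2024) give examples in which the diffusion has the wrong long-run behavior. Thus the covariance is already known to be insufficient on particular landscapes.

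**Long-run selection.** The closest work is that of Azizian et al. (2024; 2025), which builds on Freidlin & Wentzell (2012) and Kifer (1990). For a given loss and a given noise, they express stationary laws and hitting times through a quasi-potential. We solve the inverse problem of finding all noises with a prescribed selection behavior. We use two known ideas: a quasi-potential depends only on the zero level set of its Hamiltonian (see Heymann & Vanden-Eijnden, 2008), and energy levels are determined by flux balance (Puhalskii, 2021).

**Sampling plans and sphere maps.** Stopped sampling satisfies the identity of Wald (1944). Closed sampling plans therefore give series with nonnegative coefficients that equal one on the simplex (Girshick et al., 1946). Polynomials of this kind also describe monomial proper maps between complex balls (D'Angelo, 1988; D'Angelo et al., 2003; Lebl & Peters, 2012). To our knowledge, they have not been connected with the implicit bias of SGD.

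**Contributions.**

1. We show that one convex set, taken up to dilation, is a complete invariant for the selection behavior of a sampling noise. The criterion has a sharp quantitative form (Theorem 1).
2. We classify the sampling noises that generalize as SGD (Theorem 2). This is the main result. Integrality and nonnegativity of the weights are conclusions, and no symmetry is assumed.
3. We prove that two different sampling noises with the SGD covariance never generalize alike (Theorem 3).
4. We apply these results to the noises of Wu et al. Their Gaussian noises differ from SGD and from each other, even on large i.i.d. samples. Their Bernoulli noise approaches SGD uniformly over landscapes exactly when the batch size is $o(\log n)$ (Theorem 4).

## 2. The barriers of multiplicative SGD

Fix $n\ge3$. A *landscape* is a list of losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, for any $d$. Its empirical loss is $L=\frac1n\sum_i\ell_i$ and its gradient matrix is $G=(\nabla\ell_1,\dots,\nabla\ell_n)$. Write $\mathbf 1=(1,\dots,1)^T$ and $\bar u=\frac1n\sum_iu_i$. The closed $r$-neighborhood of a set $B$ is $B^r$.

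**MSGD.** Given i.i.d. copies $W_t$ of a sampling vector $W\in\mathbb R^n$, the iteration is
$$\theta_{t+1}=\theta_t-\eta\,G(\theta_t)W_t .$$
We call $W$ *admissible* if

- $\mathbb EW=\mathbf 1/n$;
- $\Lambda(u)=\log\mathbb Ee^{\langle u,W\rangle}$ is finite for all $u$;
- $\operatorname{Var}\langle v,W\rangle>0$ for every nonzero $v\perp\mathbf 1$.

SGD with batch size $b$, sampled with replacement, has $bW_{\rm sgd}\sim\mathrm{Multinomial}(b,\mathbf 1/n)$. This vector is admissible, with covariance $\frac1{bn}(I-\frac1n\mathbf 1\mathbf 1^T)$.

**Sampling body.** We associate with $W$ a closed convex set and its support function,
$$K_W=\{u:\Lambda(u)\le0\},\qquad h_W(w)=\sup_{u\in K_W}\langle u,w\rangle\in[0,\infty].$$
For SGD, $K_W=bK_\circ$, where
$$K_\circ=\Big\{u:\ \tfrac1n\textstyle\sum_ie^{u_i}\le1\Big\}.$$

**Barriers.** Let $\Phi_w$ be the time-one map of $\dot\theta=-G(\theta)w$, the gradient flow of the reweighted loss. The barrier from $x$ to $y$ is
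$$V_W(x,y)=\inf\Big\{\sum_{j=1}^Jh_W(w_j):\ J\ge1,\ \ \Phi_{w_J}\circ\dots\circ\Phi_{w_1}(x)=y\Big\}.$$
Between sets we take the infimum over endpoints. Lemma 6 shows that $V_W$ governs the probability of moving from near $x$ to near $y$ in $O(1/\eta)$ steps.

### 2.1 The selected minima

A landscape is *regular* for $W$ if the following hold.

- $(\mathcal A_1)$ Each $\ell_i$ is $C^2$ with bounded Hessian, and $\langle\theta,\nabla L(\theta)\rangle\ge\kappa|\theta|^2-1/\kappa$ for some $\kappa>0$.
- $(\mathcal A_2)$ The critical set of $L$ has finitely many components $Z_1,\dots,Z_m$, each connected by Lipschitz paths. The covariance of the SGD gradient is positive definite at every critical point.
- $(\mathcal A_3)$ All barriers $V_{aa'}=V_W(Z_a,Z_{a'})$ are finite.

**Proposition 1** (Energy levels). *Let $W$ be admissible and the landscape regular. There is a unique $E\in\mathbb R^m$ with $\min_aE_a=0$ such that, for every nonempty proper $A\subset\{1,\dots,m\}$,*
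$$\min_{a\in A,\,a'\notin A}(E_a+V_{aa'})=\min_{a\in A,\,a'\notin A}(E_{a'}+V_{a'a}).\tag{1}$$
*Stationary laws $\pi_\eta$ exist for small $\eta$. For any choice of them, any $\varepsilon>0$ and all sufficiently small $r>0$,*
$$\lim_{\eta\to0}\pi_\eta\Big(\bigcup_aZ_a^r\Big)=1,\qquad\limsup_{\eta\to0}\big|\eta\log\pi_\eta(Z_a^r)+E_a\big|\le\varepsilon .$$

This is a variant of the theorem of Azizian et al. (2024). Their noise assumptions exclude Poisson weights, so Section B gives a proof.

The components with $E_a=0$ are the *ground states*. If the only ground state is a point $\theta_*$, then $\pi_\eta$ converges weakly to $\delta_{\theta_*}$, and we say that $W$ *selects* $\theta_*$. The stationary mean of any bounded continuous test loss then tends to its value at $\theta_*$.

**Definition.** $W'$ *generalizes as* $W$ if they have the same ground states on every landscape that is regular for both.

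## 3. Theoretical study

We first compare two arbitrary admissible vectors. Define their *distortion* by
$$\Delta(W,W')=\inf\{c_2/c_1:\ c_1,c_2>0,\ \ c_1K_W\subset K_{W'}\subset c_2K_W\},$$
with $\inf\emptyset=\infty$. A *double well* is a smooth $L:\mathbb R\to\mathbb R$ that satisfies the conditions in $(\mathcal A_1)$ and has exactly the critical points $-1,0,1$, all nondegenerate.

**Theorem 1** (Complete invariant). *Let $W,W'$ be admissible.*

*(a) If $c_1K_W\subset K_{W'}\subset c_2K_W$, then $c_1V_W\le V_{W'}\le c_2V_W$. If $K_{W'}=cK_W$, the two vectors have the same regular landscapes, and on each of them $E'=cE$.*

*(b) Let $1\le R<\Delta(W,W')$ and let $L$ be any double well. There is a smooth landscape with empirical loss $L$, regular for both vectors, such that*
$$V_W(-1,1)>R\,V_W(1,-1),\qquad V_{W'}(-1,1)<V_{W'}(1,-1).$$
*On this landscape $W$ selects $-1$ and $W'$ selects $1$.*

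*(c) $W'$ generalizes as $W$ if and only if $K_{W'}=cK_W$ for some $c>0$.*

Thus $\Delta$ is the exact safety margin for replacing one noise by another. If two barriers differ by a factor greater than $\Delta$, their order survives the replacement. No smaller factor guarantees this.

The proof is in Section A.2. We now solve the equation $K_W=cK_\circ$. For $k\in\mathbb N_0^n$ write $|k|=\sum_ik_i$ and $p^k=\prod_ip_i^{k_i}$.

**Theorem 2** (Classification). *For an admissible $W$, the following are equivalent.*

*(i) $W$ generalizes as SGD.*

*(ii) For some $c>0$, the vector $N=cW$ takes values in $\mathbb N_0^n$, and*
$$\sum_k\mathbb P(N=k)\,n^{|k|}\,p^k=1\qquad\text{for every probability vector }p.\tag{2}$$

*In this case $c=\mathbb E|N|$, and all barriers and energies are $c/b$ times those of SGD with batch size $b$.*

*Conversely, let $\sum_ka_kp^k$ be any nonconstant entire series with $a_k\ge0$ that equals one on the simplex. Then $\mathbb P(N=k)=a_kn^{-|k|}$ defines a law, and $N/\mathbb E|N|$ is admissible and generalizes as SGD.*

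*If $N\in\mathbb N_0^n$ and $|N|\le B$ for an integer $B$, then (2) holds if and only if adding $B-|N|$ fresh uniform samples to $N$ gives exactly the law $\mathrm{Multinomial}(B,\mathbf 1/n)$.*

**Remark.** Put $p_i=|\zeta_i|^2$. Then (2) says that $\zeta\mapsto(\sqrt{a_k}\,\zeta^k)_k$ sends the unit sphere of $\mathbb C^n$ into the unit sphere of $\ell^2$. So the sampling laws that generalize as SGD are in bijection with the nonconstant entire sphere maps of this monomial form. The last assertion of the theorem is the probabilistic form of the homogenization used by D'Angelo (1988).

Natural extra conditions reduce the class to a single family.

**Corollary 1.** *Let $W$ be admissible and generalize as SGD, with $c$ as above.*

*(a) If the weights always sum to one, then $c$ is an integer and $W$ is SGD with batch size $c$.*

*(b) If the weights are independent, then the $cW_i$ are i.i.d. Poisson with mean $c/n$.*

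*(c) If all weights lie in a fixed set $\{0,w\}$, then each step uses at most one sample.*

The basic MSGD iteration of Wu et al. requires $\operatorname{Var}[W]=\operatorname{Var}[W_{\rm sgd}]$. In that family the selected minima identify the noise.

**Theorem 3** (Identifiability). *Let $W,W'$ be admissible with $\operatorname{Var}[W]=\operatorname{Var}[W']=\operatorname{Var}[W_{\rm sgd}]$. Then $W'$ generalizes as $W$ if and only if they have the same law.*

The last three results are proved in Section A.3.

## 4. Case study

In one dimension, barriers are integrals of a single exponent. Let $g\in\mathbb R^n$ be the vector of per-sample derivatives, with $\bar g>0$. The cost per unit length of moving uphill is the positive root $\rho_W(g)$ of $\Lambda(-\rho g)=0$, when this root exists (Section A.1). This is the classical Cramér–Lundberg exponent.

### 4.1 Gaussian sampling noises

MSGD-Cov has Gaussian weights with the SGD covariance. MSGD-Fisher has Gaussian weights with covariance $I/(bn)$.

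**Proposition 2.** *Any two of SGD, MSGD-Cov and MSGD-Fisher are at infinite distortion. SGD is also at infinite distortion from every admissible vector that can have a negative weight, and from sampling without replacement with $2\le b<n$.*

The statement on negative weights covers sparse Gaussian noises as well. The next result shows that the Gaussian discrepancy persists on i.i.d. data and appears in the population risk.

**Proposition 3.** *Take any ordered pair of distinct algorithms among SGD, MSGD-Cov and MSGD-Fisher, and any double well $L$. There is a smooth loss $\ell(x;\theta)$, with $x$ uniform on three points and population risk $L$, with the following property. Almost surely over an i.i.d. training sequence, for all large $n$ and all $b$, the first algorithm selects a point $\theta_n^-$ and the second selects a point $\theta_n^+$, where $\theta_n^\pm\to\pm1$.*

The values $L(-1)$ and $L(1)$ are arbitrary. Hence each of the three algorithms can beat each of the others by any prescribed gap in population risk. Both propositions are proved in Section A.4.

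### 4.2 Fisher vs. SGD covariance

Wu et al. argue that their two Gaussian noises regularize identically, because the sampling vectors differ by a small multiple of $\mathbf 1$. That difference is $\xi\mathbf 1/(n\sqrt b)$, with $\xi$ standard normal. It adds $\xi\nabla L/\sqrt b$ to the gradient, which does not vanish as $n$ grows. With $\sigma^2=\frac1n\sum_i(g_i-\bar g)^2$, the exponents are
$$\rho_{\rm Cov}(g)=\frac{2b\bar g}{\sigma^2},\qquad\rho_{\rm Fisher}(g)=\frac{2b\bar g}{\sigma^2+\bar g^2}.$$

The proposed equivalence does hold for another pair with the same two covariances. Independent weights $\mathrm{Poisson}(b/n)/b$ have covariance $I/(bn)$, and
$$\Lambda(u)=b\Big(\tfrac1n\textstyle\sum_ie^{u_i/b}-1\Big).$$
Their body is $bK_\circ$. So Poisson weights with the Fisher covariance have exactly the barriers of multinomial weights with the SGD covariance.

### 4.3 Bernoulli sampling noise

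MSGD-Bernoulli has independent weights $\mathrm{Bernoulli}(b/n)/b$. By Corollary 1 it never generalizes exactly as SGD. It does so asymptotically, up to a sharp threshold.

**Theorem 4.** *Let $n\to\infty$ with $1\le b\le n/2$ and $b/\log n\to\beta\in[0,\infty]$. Then*
$$\Delta(W_{\rm sgd},W_{\rm Bernoulli})\longrightarrow1+\beta .$$

The proof is in Section A.5. The lower bound comes from one sample whose gradient opposes all the others.

### 4.4 Mini-batches of random size

Theorem 2 permits strongly adaptive batches.

> **Algorithm 1: one step of stopped SGD**
>
> **Input:** parameter $\theta$, learning rate $\eta$, and a bounded stopping time $\tau\ge1$ for a sequence of indices.
>
> 1. Draw uniform indices $i_1,i_2,\dots$ with replacement until time $\tau$.
> 2. Output $\theta-\dfrac{\eta}{\mathbb E\tau}\sum_{j\le\tau}\nabla\ell_{i_j}(\theta)$.

For a probability vector $p$, the products $\prod_{j\le t}np_{i_j}$ form a martingale of mean one. Optional stopping gives (2), so Algorithm 1 generalizes as SGD, with $c=\mathbb E\tau$. For example, one may stop at the first repeated index. One may also stop when every class label has appeared, subject to a cap on $\tau$. The normalization matters: dividing by $\tau$ makes the weights sum to one, and then Corollary 1(a) leaves only ordinary SGD.

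**Beyond stopping rules.** Let $y=p_2+\dots+p_n$. The polynomial $p_1^3+3p_1y+y^3$, taken from the cubic sphere map of Faran (1982), equals one on the simplex. Its law gives the batch $\{1,2\}$ probability $3/n^2$. A stopping rule gives this batch probability at most $2/n^2$. Hence the class in Theorem 2 is strictly larger than Algorithm 1.

**Large batch training.** If $W$ reproduces all barriers of SGD with batch size $b$, then $c=b$. Since $bW$ is integer valued, a step then uses at most $b$ samples on average. No admissible reweighting that uses more samples per step reproduces small batch SGD exactly.

### 4.5 Case study summary

| Sampling vector | Distortion from SGD |
|---|---|
| Poisson weights | $1$ |
| Stopped batches (Algorithm 1) | $1$ |
| Bernoulli weights, $b/\log n\to\beta$ | $\to1+\beta$ |
| Without replacement, $2\le b<n$ | $\infty$ |
| Gaussian (Cov, Fisher, sparse) | $\infty$ |

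## 5. Discussion

**What the covariance captures.** For nonzero $v\perp\mathbf 1$, Section A.1 gives
$$\rho_W(v+s\mathbf 1)\sim\frac{2s}{\operatorname{Var}\langle v,W\rangle}\qquad(s\to0).\tag{3}$$
So the covariance determines the cost to leading order where the mean gradient is small relative to the per-sample gradients. This is compatible with the experiments of Wu et al. Our results also leave their least squares theorem intact, since a quadratic loss has no competing wells.

**Scope.** Our notion of generalization takes the long-run limit first and then $\eta\to0$, and it asks for agreement on all regular landscapes. It does not describe how mass is divided between tied ground states. Assumption $(\mathcal A_2)$ forces $d<n$. The comparison of barriers in Theorem 1(a) and the transition estimates of Lemma 6 need only Lipschitz gradients, so those parts also hold for overparameterized models. Heavy-tailed weights and dependence across steps are not covered.

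## 6. Conclusion

The minima selected by multiplicative SGD are governed by the set $\{u:\mathbb Ee^{\langle u,W\rangle}\le1\}$, up to dilation. This set matches that of SGD exactly when the weights are normalized integer counts whose generating series equals one on the simplex. Poisson and adaptively stopped batches have this property. Among admissible noises with the full SGD covariance, only SGD has it.

## A. Proofs omitted from the main text

This section uses Proposition 1 and Lemma 5, which are proved independently in Section B. We drop the subscript $W$ when it is clear. Jensen's inequality and admissibility give
$$u\in K_W\setminus\{0\}\ \Longrightarrow\ \bar u<0.\tag{4}$$
In particular $h(\mathbf 1)=0$.

### A.1 The exponent and one-dimensional barriers

Let $O_W$ be the set of $g$ for which $\langle g,W\rangle$ takes both signs with positive probability. It is open, invariant under nonzero scalar multiples, and contains $\mathbf 1^\perp\setminus\{0\}$. Define the smooth function
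$$F(\rho,g)=-\int_0^1\langle g,\nabla\Lambda(-s\rho g)\rangle\,ds,\qquad\text{so that}\qquad\rho F(\rho,g)=\Lambda(-\rho g).$$
For $g\in O_W$ we have $\partial_\rho F>0$, and $\Lambda(-\rho g)\to\infty$ as $\rho\to\pm\infty$. Hence $F(\cdot,g)$ has a unique zero $\rho_W(g)$, which is continuous in $g$. It satisfies $\rho_W(sg)=\rho_W(g)/s$ for $s\neq0$. The expansion
$$F(\rho,g)=-\bar g+\tfrac\rho2\operatorname{Var}\langle g,W\rangle+O(\rho^2)$$
shows that $\rho_W(g)$ has the sign of $\bar g$, and it proves (3).

Put $H=\{g:\bar g=1\}$ and $\Omega_W=O_W\cap H$. For $g\in H$,
$$\{s\ge0:-sg\in K_W\}=\begin{cases}[0,\rho_W(g)],&g\in\Omega_W,\\ [0,\infty),&g\notin\Omega_W.\end{cases}\tag{5}$$
The second case holds because $\langle g,W\rangle\ge0$ almost surely there. By (4), these rays describe all of $K_W$.

**Lemma 1.** *For admissible $W,W'$, the set $\Omega=\Omega_W\cap\Omega_{W'}$ is nonempty, open in $H$, and connected.*

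*Proof.* The open cone $O_W\cap O_{W'}$ contains the unit sphere of $\mathbf 1^\perp$. So $\Omega$ contains the exterior of a ball in $H$. This exterior is connected because $\dim H\ge2$.

Given $g\in\Omega$, choose support points $w$ of $W$ and $w'$ of $W'$ with $\langle g,w\rangle<0$ and $\langle g,w'\rangle<0$. Since $\dim\mathbf 1^\perp\ge2$, there is a nonzero $v\perp\mathbf 1$ with $\langle v,w\rangle=0$ and $\langle v,w'\rangle\le0$. The ray $g+sv$, $s\ge0$, stays in $\Omega$ and reaches the exterior of the ball. ∎

**Lemma 2.** *Let $q=\rho_{W'}/\rho_W$ on $\Omega$. Then $\Delta(W,W')=\sup q/\inf q$. If $\Delta<\infty$, then $\Omega_W=\Omega_{W'}$. If $q\equiv c$, then $K_{W'}=cK_W$.*

*Proof.* By (5), the inclusions $c_1K_W\subset K_{W'}\subset c_2K_W$ imply $c_1\le q\le c_2$ and $\Omega_W=\Omega_{W'}$.

Conversely, assume $0<c_1\le q\le c_2<\infty$. Suppose $\Omega\ne\Omega_W$. Lemma 1 with $W'=W$ shows that $\Omega_W$ is connected, so some sequence $g_j\in\Omega$ converges to a point $g\in\Omega_W\setminus\Omega_{W'}$. Along a subsequence, $\rho_{W'}(g_j)\to\rho\in(0,\infty)$. Then $\mathbb Ee^{-\rho\langle g,W'\rangle}=1$. This is impossible, since $\langle g,W'\rangle$ is nonnegative with mean one.

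Thus $\Omega=\Omega_W$, and likewise $\Omega=\Omega_{W'}$. Now (4) and (5) give both inclusions. ∎

**Lemma 3.** *Let $d=1$, assume $(\mathcal A_1)$, and let the critical points of $L$ be $z_-<z_0<z_+$. Suppose $g(\theta)=(\ell_i'(\theta))_i\in O_W$ on $[z_-,z_+]$, and put $\rho(\theta)=\rho_W(g(\theta))$. Then the landscape is regular, and for critical points $x<y$,*
$$V(x,y)=\int_x^y\rho^+,\qquad V(y,x)=\int_x^y\rho^-,\qquad E_y-E_x=\int_x^y\rho ,$$
*where $\rho^\pm=\max(\pm\rho,0)$.*

*Proof.* At a critical point $\bar g=0$ and $g\neq0$, so $(\mathcal A_2)$ holds.

*Lower bound.* Extend $\rho$ continuously by zero outside $[z_-,z_+]$, and let $\psi'=\rho^+$. Then $-\psi'g\in K$ everywhere. Along $\dot\theta=-\langle g,w\rangle$ we have $\frac{d}{ds}\psi(\theta)=\langle-\psi'g,w\rangle\le h(w)$. Hence $V(x,y)\ge\psi(y)-\psi(x)$.

*Upper bound.* At each noncritical $\theta\in[z_-,z_+]$ there is a $w$ with $-\langle g(\theta),w\rangle=1$ and $h(w)=\rho^+(\theta)$.

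- If $\rho<0$, take a positive multiple of $\mathbf 1$.
- If $\rho>0$, put $u=-\rho g$ and take a positive multiple of $\nabla\Lambda(u)$. Convexity and $\Lambda(u)=0$ show that $u$ maximizes $\langle\cdot,\nabla\Lambda(u)\rangle$ on $K$. Also $-\langle g,\nabla\Lambda(u)\rangle=\rho\,\partial_\rho F>0$.

Multiples of this $w$ move nearby points to the right at cost at most $\rho^++\varepsilon$ per unit length. By Lemma 5, small neighborhoods of the critical points can be crossed at cost at most $\varepsilon$ each. A finite cover of the rest of $[x,y]$ gives $V(x,y)\le\int_x^y\rho^+$ as $\varepsilon\to0$.

Reflection gives $V(y,x)$, so $(\mathcal A_3)$ holds. The stated energies satisfy $E_x+V(x,y)=E_y+V(y,x)$, and hence (1). ∎

### A.2 Proof of Theorem 1

**Part (a).** The inclusions give $c_1h_W\le h_{W'}\le c_2h_W$, and so the same bounds for the barriers. Equation (1) is homogeneous and has a unique normalized solution.

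**Part (b).** By Lemma 2, choose $g^\pm\in\Omega$ and $R'$ with
$$R<R'<q(g^+)/q(g^-).$$
Fix a nonzero $v\perp\mathbf 1$. There are smooth paths $\Gamma^\pm:\mathbb R\to O_W\cap O_{W'}$ with
$$\overline{\Gamma^\pm(s)}=s,\qquad\Gamma^\pm(s)=s\mathbf 1+v\ \text{ near }0,\qquad\Gamma^\pm(s)=sg^\pm\ \text{ for }|s|\ge1.$$
To construct them, use Lemma 1 on each half-line to continue the path $\mathbf 1+v/s$, for small $|s|$, smoothly to $g^\pm$ inside $\Omega$. Then multiply by $s$.

Fix $0<\delta_0<\min|L'(\pm\frac12)|$, and let $0<\delta_\pm\le\delta_0$. For $\pm\theta\ge0$ set
$$g(\theta)=\delta\,\Gamma^\pm\big(L'(\theta)/\delta\big),\qquad\delta=\begin{cases}\delta_0,&|\theta|<\frac12,\\ \delta_\pm,&\pm\theta\ge\frac12.\end{cases}$$
The adjacent formulas both equal $L'g^\pm$ near $\pm\frac12$, and both equal $L'\mathbf 1+\delta_0v$ near $0$. So $g$ is smooth and $\bar g=L'$.

Multiply $g-L'\mathbf 1$ by a smooth cutoff that equals one on $[-\frac32,\frac32]$ and vanishes outside $[-2,2]$. With this modified $g$, put $\ell_i(\theta)=L(0)+\int_0^\theta g_i$. These losses average to $L$ and satisfy the hypotheses of Lemma 3 for both vectors.

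Now let $\delta_\pm\to0$. The interval $[-\frac12,\frac12]$ contributes a constant to each barrier. On the part of $[-1,-\frac12]$ where $L'\ge\delta_-$, we have $\rho=\rho_W(g^-)/L'$. The remaining part is an interval at $-1$ of length $\Theta(\delta_-)$, on which $\rho=O(1/\delta_-)$. The right side is treated in the same way. Hence
$$V_W(-1,1)=\frac{\rho_W(g^-)}{L''(-1)}\log\frac1{\delta_-}+O(1),\qquad V_W(1,-1)=\frac{\rho_W(g^+)}{L''(1)}\log\frac1{\delta_+}+O(1),$$
and likewise for $W'$.

Choose $\delta_\pm$ so that these leading terms equal $R'T$ and $T$. For $W'$ they then equal $q(g^-)R'T$ and $q(g^+)T$. Both claimed inequalities hold for large $T$. By Lemma 3 the point $0$ has the highest energy, and $E_1-E_{-1}=V(-1,1)-V(1,-1)$. This gives the claimed selections.

**Part (c).** Sufficiency follows from (a). If $K_{W'}$ is not a dilate of $K_W$, then $q$ is nonconstant by Lemma 2. So $\Delta>1$, and (b) applies with $R=1$. ∎

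### A.3 Proofs of Theorem 2, Corollary 1 and Theorem 3

**Theorem 2, (i) implies (ii).** By Theorem 1, $K_W=cK_\circ$ for some $c>0$. Let $N=cW$ and $M(u)=\mathbb Ee^{\langle u,N\rangle}$. The function $M$ is entire on $\mathbb C^n$. On $\mathbb R^n$ it is at most one exactly on $K_\circ$. By continuity,
$$M(u)=1\qquad\text{for real }u\text{ with }\textstyle\sum_ie^{u_i}=n.\tag{6}$$

On the half-plane $\operatorname{Re}s<\log2$, the number $2-e^s$ has positive real part. Therefore
$$\varphi(s)=M\big(s,\ \operatorname{Log}(2-e^s),\ 0,\dots,0\big)$$
is holomorphic there. By (6) it equals one for real $s$, and so it equals one throughout. At $s=2\pi\mathrm i$ we obtain
$$\mathbb Ee^{2\pi\mathrm iN_1}=1.$$
Thus $N_1$ is almost surely an integer.

Next, $-se_1\in K_\circ$ for all $s>0$. So $\mathbb Ee^{-sN_1}\le1$ for all $s>0$, which forces $N_1\ge0$. The same arguments apply to each coordinate. Substituting $e^{u_i}=np_i$ in (6) gives (2) for positive $p$, and continuity extends it to the closed simplex.

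**(ii) implies (i).** Let $f(z)=\mathbb Ez^N$. For $z\in(0,\infty)^n$, the function $s\mapsto f(sz)$ is strictly increasing on $s>0$, since $N$ is not identically zero. By (2) it equals one at $s=1/\bar z$. Hence $f(z)\le1$ exactly when $\bar z\le1$. This says that $K_W=cK_\circ$, and Theorem 1 applies. The identity $c=\mathbb E|N|$ follows from $\mathbb EW=\mathbf 1/n$.

**The converse construction.** Evaluating the series at $\mathbf 1/n$ shows that the probabilities sum to one. Differentiating along the simplex at this point shows that all $\mathbb EN_i$ are equal. They are positive because the series is nonconstant. All exponential moments are finite because it is entire.

The preceding paragraph gives $\{M\le1\}=K_\circ$. If $v\perp\mathbf 1$ and $\operatorname{Var}\langle v,N\rangle=0$, then $M(v)=1$, so $v\in K_\circ$. Strict convexity of the exponential then gives $v=0$. Thus $N/\mathbb E|N|$ is admissible and satisfies (ii).

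**Bounded batches.** The completed batch has generating function $\mathbb E[z^N\bar z^{\,B-|N|}]$. This polynomial is homogeneous of degree $B$ and agrees with $f$ on $\{\bar z=1\}$. So it equals the multinomial generating function $\bar z^{\,B}$ if and only if (2) holds. ∎

**Corollary 1.** (a) Here $|N|=c$ almost surely. Apply the last assertion of Theorem 2 with $B=c$.

(b) Write $f(z)=\prod_if_i(z_i)$. Differentiating $\log f=0$ along $\sum_iz_i=n$ gives $(\log f_i)'(z_i)=(\log f_j)'(z_j)$. Since $n\ge3$, this holds for all $z_i,z_j\in(0,n/2)$ when $i\ne j$. So all these derivatives equal one constant $\mu$. As $f_i(1)=1$, we get $f_i(z)=e^{\mu(z-1)}$, with $\mu=\mathbb EN_i=c/n$.

(c) Here $N_i\in\{0,r\}$ for a positive integer $r$. Let $\alpha_S$ be the probability that $N$ has support $S$. Evaluating $f$ at $ne_i$ gives $\alpha_{\{i\}}=(1-\alpha_\emptyset)n^{-r}>0$. On the segment $z_1+z_2=n$, with the other coordinates zero,
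$$\alpha_\emptyset+\alpha_{\{1\}}(z_1^r+z_2^r)+\alpha_{\{1,2\}}z_1^rz_2^r=1.$$
The term of degree $2r$ in $z_1$ forces $\alpha_{\{1,2\}}=0$. Then $z_1^r+z_2^r$ is constant on the segment, so $r=1$. Therefore $\alpha_\emptyset+\sum_i\alpha_{\{i\}}=1$. ∎

**Theorem 3.** The SGD covariance annihilates $\mathbf 1$, so both vectors have total weight one almost surely. Hence $\Lambda(u-s\mathbf 1)=\Lambda(u)-s$, and
$$\Lambda(u)=\min\{s:\ u-s\mathbf 1\in K_W\}.$$
The same holds for $W'$. If $K_{W'}=cK_W$, it follows that $\Lambda_{W'}(cu)=c\Lambda_W(u)$. Taking Hessians at zero gives $c^2\operatorname{Var}[W']=c\operatorname{Var}[W]$, so $c=1$. The moment generating functions agree, and so do the laws. The converse is immediate. ∎

### A.4 Proofs of Propositions 2 and 3

**Proposition 2.** By Lemma 2, it suffices to show that the sets $\Omega_W$ differ. We have
$$\Omega_{\rm sgd}=\{g\in H:\min_ig_i<0\},\qquad\Omega_{\rm Cov}=H\setminus\{\mathbf 1\},\qquad\Omega_{\rm Fisher}=H.$$
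If $\mathbb P(W_i<0)>0$, then $ne_i\in\Omega_W\setminus\Omega_{\rm sgd}$. For sampling without replacement with $b\ge2$, the vector $\frac n{n-2}(-1,1,\dots,1)$ lies in $\Omega_{\rm sgd}\setminus\Omega_W$. ∎

**Proposition 3.** Apply the construction of Theorem 1(b) to the two algorithms, with $n=3$, $b=1$ and $R=1$. Set $\ell(x;\theta)=\ell_x(\theta)$ for $x\in\{1,2,3\}$.

Suppose a training set has empirical frequencies $\nu$, all positive. The exponent at $\theta$ is then $b\rho_\nu(g(\theta))$. Here $\rho_\nu(g)$ is the zero of $F_\nu(\cdot,g)$, and $\rho F_\nu(\rho,g)$ equals
$$\log\mathbb E_\nu e^{-\rho g},\qquad-\rho\,\mathbb E_\nu g+\tfrac{\rho^2}2\operatorname{Var}_\nu g,\qquad-\rho\,\mathbb E_\nu g+\tfrac{\rho^2}2\mathbb E_\nu g^2$$
for SGD, MSGD-Cov and MSGD-Fisher respectively. The domain of $\rho_\nu$ does not depend on $\nu$. By the implicit function theorem, $\rho_\nu(g(\theta))$ is jointly continuous in $\nu$ and $\theta\in[-\frac32,\frac32]$.

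Almost surely, $\nu$ tends to the uniform law. The derivative of the empirical loss then tends to $L'$ in $C^1$, and it equals $L'$ outside $[-2,2]$. So for large $n$ there are exactly three critical points, which tend to $-1,0,1$.

The integral of $\rho_\nu$ between the outer two converges to its value under the uniform law. That value is positive for the first algorithm and negative for the second. Lemma 3 gives the claim for all $b$ simultaneously. ∎

### A.5 Proof of Theorem 4

Put $s=b/n$. Dividing both bodies by $b$, we must compare $K_\circ$ with
$$K_*=\Big\{u:\ \textstyle\sum_i\log(1-s+se^{u_i})\le0\Big\}.$$
The inequality $\log(1+x)\le x$ gives $K_\circ\subset K_*$.

**Lower bound.** Suppose $c_1K_\circ\subset K_*\subset c_2K_\circ$. On $\mathbf 1^\perp$, the Bernoulli variance is $1-s$ times the SGD variance. So (3) and (5) give $c_1\le1/(1-s)$.

Let $e^x=(e^b-1)(1-s)/s$ and $u=(x,-y,\dots,-y)$. As $y\to\infty$,
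$$\prod_i(1-s+se^{u_i})\to e^b(1-s)^n<1.$$
Hence $u\in K_*$ for large $y$. Every coordinate of a point of $K_\circ$ is below $\log n$, so $c_2\ge x/\log n$. Therefore
$$\Delta\ge(1-s)\,\frac{b+\log n-\log(4b)}{\log n}.$$
The right side tends to $1+\beta$, including when $\beta=\infty$.

**Upper bound.** Let $\beta<\infty$, so that $s\to0$, and fix $c>1+\beta$. If $u\in K_*$, each $z_i=e^{u_i}$ is at most $Z=(1-s)^{-n}/s$. Note that $\log Z=(1+\beta+o(1))\log n$. Define
$$D(z)=\frac1{cs}\log(1-s+sz)-(z^{1/c}-1).$$
The derivative $D'$ has the sign of $z^{1-1/c}-(1-s+sz)$. This function is concave and vanishes at $1$, where its slope is positive for large $n$. So $D$ decreases on $(0,1)$, then increases, then decreases.

Its minimum on $(0,Z]$ is thus attained at $1$ or at $Z$. We have $D(1)=0$. Since $\log(sZ)\ge ns$, we also have $D(Z)\ge n/c-Z^{1/c}>0$ for large $n$. Summing $D(z_i)\ge0$ gives $\sum_i(z_i^{1/c}-1)\le0$, that is, $u\in cK_\circ$. Hence $\Delta\le c$ for large $n$. ∎

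## B. Large deviations for multiplicative SGD

We prove Proposition 1. The method is that of Freidlin & Wentzell (2012), with the balance equations of Puhalskii (2021). Let $\Lambda^*$ be the convex conjugate of $\Lambda$.

**Lemma 4.** *(a) For all $s>0$, $h(w)\le s\Lambda^*(w/s)$. If $w\ne0$ and $h(w)<\infty$, equality holds for some $s>0$.*

*(b) For fixed $s>0$, $h(s\mathbf 1+w)=o(|w|)$ as $w\to0$.*

*Proof.* (a) The quantity $s\Lambda^*(w/s)=\sup_u\{\langle u,w\rangle-s\Lambda(u)\}$ is the Lagrange dual function of the problem defining $h(w)$. Slater's condition holds, because $\Lambda(-\varepsilon\mathbf 1)<0$ for small $\varepsilon>0$. So there is no duality gap, and the dual optimum is attained at some $s\ge0$. The dual value at $s=0$ is infinite when $w\neq0$.

(b) By admissibility, the support of $W$ spans $\mathbb R^n$ linearly. The mean of $W$ lies in the relative interior of the convex hull of the support, and $\Lambda^*$ is finite on that relative interior. By (a), $h$ is therefore finite on an open cone containing $\mathbf 1$. By (4), the only maximizer in $h(s\mathbf 1)$ is $u=0$. So the convex function $h$ is differentiable at $s\mathbf 1$, with value and gradient zero. ∎

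**Lemma 5.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Then $\sup_{x,y\in Z_a^r}V(x,y)\to0$ as $r\to0$.*

*Proof.* Let $z$ be critical. The SGD covariance at $z$ is $G(z)G(z)^T/(bn)$, so $G(z)$ is onto. The map $(x,w)\mapsto\Phi_w(x)$ is $C^1$, with $w$-derivative $-G(z)$ at $(z,0)$. This derivative is still onto at $(z,s\mathbf 1)$ for small $s>0$, and $\Phi_{s\mathbf 1}(z)=z$.

For $x,y$ near $z$, the implicit function theorem solves $\Phi_w(x)=y$ with $w=s\mathbf 1+O(|x-z|+|y-z|)$. Lemma 4(b) gives
$$V(x,y)=o(|x-z|+|y-z|).\tag{7}$$
Let $\gamma$ be a Lipschitz path in $Z_a$. By (7) and the triangle inequality, $s\mapsto V(\gamma_0,\gamma_s)$ is finite and has derivative zero everywhere. So $V=0$ on $Z_a\times Z_a$. The set $Z_a$ is compact by $(\mathcal A_1)$, and a finite cover by neighborhoods given by (7) finishes the proof. ∎

**Lemma 6.** *Assume only that $G$ is Lipschitz. Let $Q,B$ be compact, let $r>0$, and write $\sigma_B$ for the first hitting time of $B$.*

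*(a) For every $T>0$,*
$$\limsup_{\eta\to0}\eta\log\sup_{x\in Q}\mathbb P_x(\sigma_B\le T/\eta)\le-V(Q,B^r).$$

*(b) If $V(x,y)<v<\infty$ for all $x\in Q$, then for some $T$,*
$$\liminf_{\eta\to0}\eta\log\inf_{x\in Q}\mathbb P_x(\sigma_{\{y\}^r}\le T/\eta)\ge-v.$$

*Proof.* **Blocking.** Take $J$ consecutive blocks of $\lceil s_j/\eta\rceil$ steps, where $\sum_js_j=T$. Let $S_j=\eta\sum W_t$ and $A_j=\eta\sum|W_t|$, with sums over block $j$.

We use Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.30): averages of i.i.d. vectors with everywhere finite $\Lambda$ satisfy the large deviation principle with good rate function $\Lambda^*$. By independence of the blocks, $(S_1,\dots,S_J)$ satisfies it with speed $1/\eta$ and rate $\sum_js_j\Lambda^*(w_j/s_j)$.

Call the event $\{\sum_jA_j\le A,\ \max_jA_j\le\alpha\}$ *good*. Let $x,x'\in Q$. On the good event, the iterates started at $x'$ stay, during block $j$, within
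$$C(\alpha+|x-x'|)\quad\text{of}\quad\Phi_{S_j}\circ\dots\circ\Phi_{S_1}(x),\tag{8}$$
where $C$ depends only on $A$, $Q$ and $G$. Indeed, Grönwall's inequality keeps all these paths in a fixed ball. From a point $\xi$, both the iterates of block $j$ and $\Phi_{S_j}$ end at $\xi-G(\xi)S_j+O(A_j^2)$, and the iterates move by $O(A_j)$ within the block. Finally, $\Phi_{S_j}$ has Lipschitz constant $e^{O(A_j)}$, and $\sum_jA_j^2\le A\alpha$.

For any $\lambda>0$, the exponential Markov inequality bounds $\limsup\eta\log\mathbb P(\text{not good})$ by
$$\max\Big\{-A+T\log\mathbb Ee^{|W|},\ \ -\lambda\alpha+(\max_js_j)\log\mathbb Ee^{\lambda|W|}\Big\}.$$
Given $M$, choose in order $A$, then $\alpha\le r/(4C)$, then $\lambda$, then the mesh $\max_js_j$, so that this bound is below $-M$.

**Part (a).** By (8), hitting $B$ on the good event forces $(S_j)$ into the set of $(w_j)$ for which some partial composition sends a point of $Q$ into $B^r$. This set is closed because $Q$ is compact. By Lemma 4(a), the rate on it is at least $V(Q,B^r)$. Let $M\to\infty$.

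**Part (b).** Fix $x\in Q$ with $x\neq y$; starting points near $y$ need no argument. Choose nonzero $w_j$ that join $x$ to $y$ at cost below $v$, and durations $s_j$ that give equality in Lemma 4(a). Splitting each pair $(w_j,s_j)$ into equal parts makes the mesh small without changing the endpoint, the total time or the rate.

The set of block sums that send $x$ to distance less than $r/2$ from $y$ is open, and it contains a point of rate below $v$. Take $M>v$. For small $\eta$, with probability at least $e^{-v/\eta}$, the block sums lie in this set and the good event holds. By (8), every $x'\in Q$ within $\alpha$ of $x$ is then carried into $\{y\}^r$. Cover $Q$ by finitely many such neighborhoods, and take $T$ larger than all their total times. ∎

**Lemma 7.** *Assume $(\mathcal A_1)$. Let $U$ be a compact neighborhood of the critical set, and let $\tau=\min\{t\ge1:\theta_t\in U\}$. Stationary laws exist for small $\eta$, and they all satisfy $\pi_\eta(U^c)=O(\eta)$. For every $M$ there is a $T$ such that $\sup_{x\in U}\mathbb P_x(\tau>T/\eta)\le e^{-M/\eta}$ for small $\eta$.*

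*Proof.* Let $\tilde L=1+L-\min L$. By $(\mathcal A_1)$, $\tilde L\asymp1+|\theta|^2$, and the vector $u=-G^T\nabla L/\tilde L$ is bounded. Outside $U$, its mean $\bar u=-|\nabla L|^2/\tilde L$ is at most a negative constant.

Put $X=\eta^{-1}\log(\tilde L(\theta_1)/\tilde L(\theta_0))$. Taylor's formula gives
$$X\le\eta^{-1}\log\big(1+\eta\langle u,W\rangle+C\eta^2|W|^2\big)\le\min\{\langle u,W\rangle+C\eta|W|^2,\ C'|W|\}.\tag{9}$$
Consequently $\mathbb Ee^{\lambda X}\le e^{\Lambda(\lambda u)}+O(\eta)$ for fixed $\lambda>0$, uniformly in $\theta_0$. Also $\Lambda(\lambda u)=\lambda\bar u+O(\lambda^2)$.

Fix a small $\lambda$, let $Y=\tilde L^{\lambda/\eta}\ge1$, and let $P$ be the transition operator. For small $\eta$,
$$PY\le\chi Y\ \text{ outside }U,\qquad PY\le CY\ \text{ on }U,$$
with $\chi<1$ and $C$ independent of $\eta$. This gives $\mathbb P_x(\tau>t)\le C\chi^{t-1}Y(x)$, and hence the tail bound.

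It also gives $PY\le\chi Y+C_\eta$ everywhere. The chain is Feller, so a stationary law exists by the Krylov–Bogolyubov argument. Iterating the inequality and truncating $Y$ shows that every stationary law integrates $Y$. Hence $\mathbb EX=0$ at stationarity, and (9) yields $\int|\nabla L|^2/\tilde L\,d\pi_\eta=O(\eta)$. ∎

**Proof of Proposition 1.**

**Uniqueness.** Suppose $E$ and $E'$ solve (1) and $E-E'$ is not constant. Let $\mu$ be its minimum and $A$ the set of minimizers. Passing from $E'$ to $E$ changes the left side of (1) by exactly $\mu$, and the right side by more than $\mu$. This is a contradiction. The normalization removes the remaining constant.

**Flux balance.** Fix $\varepsilon\in(0,1)$. By Lemma 5, for all small $r$ the sets $Z_a^{2r}$ are disjoint, and $|V(x,y)-V_{aa'}|<\varepsilon$ on $Z_a^{2r}\times Z_{a'}^{2r}$. Put $U_a=Z_a^r$ and $U_A=\bigcup_{a\in A}U_a$, and let $\tau$ be the return time to $\bigcup_aU_a$. Define
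$$\mathcal F(A)=\mathbb P_{\pi_\eta}(\theta_0\in U_A,\ \theta_\tau\in U_{A^c}).$$
Along any trajectory, passages from $U_A$ to $U_{A^c}$ alternate with passages in the other direction. The numbers of the two kinds that start before time $t$ therefore differ by at most one. Taking expectations and letting $t\to\infty$ gives $\mathcal F(A)=\mathcal F(A^c)$.

Lemmas 6(a) and 7 give, for small $\eta$,
$$\mathcal F(A)\le\sum_{a\in A,\,a'\notin A}\pi_\eta(U_a)\,e^{-(V_{aa'}-2\varepsilon)/\eta}.$$
A trajectory from $U_a$ to $U_{a'}$, with $a\in A$ and $a'\notin A$, contains a passage from $U_A$ to $U_{A^c}$. So Lemma 6(b) and a union bound give, for some $T$,
$$\pi_\eta(U_a)\,e^{-(V_{aa'}+2\varepsilon)/\eta}\le(1+T/\eta)\,\mathcal F(A).$$

**Passing to the limit.** Set $I_a=-\eta\log\pi_\eta(U_a)$. By the two bounds, for small $\eta$ each side of (1), evaluated at $I$, is at most the other side plus $5\varepsilon$. Lemma 7 gives $\min_aI_a\to0$. Taking $A$ to be a single index gives
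$$I_a\le\min_{a'\ne a}I_{a'}+\max_{j,k}V_{jk}+5\varepsilon .$$
So for small $\eta$ the vector $I$ lies in a compact set that does not depend on $\varepsilon$ or $r$.

As $\varepsilon\to0$, normalized approximate solutions of (1) in this compact set can accumulate only at exact normalized solutions. Hence an exact solution $E$ exists. By uniqueness, all limit points of $I$ as $\eta\to0$ are arbitrarily close to $E$ once $r$ is small enough. Existence of the stationary laws and their concentration near the critical set are given by Lemma 7. ∎
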